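\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Sharp Critical Points for Self-Corrected\\ Transmission on Regular Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a bit sent down the $r$-ary tree through binary symmetric channels of correlation $p$, with the signals corrected in blocks every $k$ generations. When the descendants of each vertex are replaced by their majority, Gandolfi and Guenzani proved that the critical point $p_c(k)$ tends to $1/r$. We determine $p_c(k)$ up to an error $O(r^{-k}/k)$; in particular $(rp_c(k))^{2k}\to\pi(r+1)/(2r)$. For $p\le r^{-1/2}$ we also find the asymptotic threshold for majority reconstruction with blocks of any large size $M$, uniformly in $k$. Finally we optimize over all correction rules acting within a descent. For large $k$, maximum likelihood correction is exactly optimal among the symmetric rules. Up to $o(1/k)$ its critical point is the best among all rules, and it is smaller than $p_c(k)$ by an amount of order $1/k$.
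\end{abstract}

\section{Introduction}

A bit $\sigma_0$ is sent from the root of the tree in which every vertex has $r\ge2$ children. Each edge reverses it, independently, with probability $\varepsilon\in(0,1/2)$, and we write $p=1-2\varepsilon$. Distant generations retain information on $\sigma_0$ if and only if $p>r^{-1/2}$, and in that case their majority already does \cite{KS,BRZ,EKPS}.

Gandolfi and Guenzani \cite{GG} showed that this threshold can be passed by correcting the signal on its way. In their within-descent self-correction, every $k$ generations the $r^k$ descendants of each vertex are set equal to their majority. Their main result, Theorem 4.1 of \cite{GG}, bounds the resulting critical point $p_c(k)$ in terms of unspecified constants and an unspecified sequence tending to zero. It gives $p_c(k)\to1/r$, with no rate. They leave open the sharp bounds, and the case of blocks of an arbitrary size $M$ corrected every $k$ generations. We know of no later progress on these two questions. Correction during transmission has since been studied in other settings, such as random directed acyclic graphs \cite{MMP} and trees in which a vertex consults its parent repeatedly \cite{BMS}.

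The purpose of this paper is to answer both questions asymptotically, and then to find the best within-descent correction.

In section 2 we treat general blocks. For $p\le r^{-1/2}$ we locate the threshold for majority reconstruction, with a relative error that vanishes as $M\to\infty$ uniformly in $k$. For example, if $p<r^{-1/2}$ is fixed and $k\to\infty$, the critical block size is asymptotic to
\[
\frac{\pi}{2}\,\frac{1-p^2}{1-rp^2}\,(rp^2)^{-k}.
\]
The advantage of a block majority is exponentially small in $k$ at the threshold, so we need a Gaussian approximation with small relative error. In place of the FK cluster estimates of \cite{GG} we use the exact recursion for the characteristic function. Its phase follows a circle map of the kind used to study Lee--Yang zeros on trees, see \cite{CHJR}.

In section 3 we refine this computation for the within-descent correction. Our main result is that, as $k\to\infty$,
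\[
p_c(k)=q_k-\kappa r^{-k}+O(r^{-k}/k),
\]
where $q_k$ is the smallest positive root of $(rq)^{2k}(1-rq^2)=\frac\pi2(1-q^2)$ and $\kappa>0$ is explicit. This gives the expansion of $p_c(k)$ to every order in $1/k$. In particular $(rp_c(k))^{2k}\to A=\pi(r+1)/(2r)$.

In section 4 we let each descent rewrite its $r^k$ bits in any way. The rule may be random, may vary from one descent to another, and need not make the bits equal. The path counting bound of Evans and Schulman \cite{ES} excludes reconstruction for $p<1/r$. We show that the best critical point satisfies $(rp_c^{\rm opt}(k))^{2k}\to A^*$, for a computable constant with $\pi/2<A^*<A$. One might expect a descent to gain by using its many bits to tell how confident it is. For large $k$ and symmetric rules there is no such gain: whenever one of them allows reconstruction, so does setting all the bits equal to the maximum likelihood estimate. The proof combines the comparison with erasure channels of \cite{PW,RP}, applied to uncorrected trees in \cite{GRP}, with a central limit theorem for the posterior mean of the root.

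Some questions remain. We prove exact optimality only for large $k$, and we do not optimize the rule for general blocks. The trade-off between cost and reconstruction probability at a fixed finite generation, also proposed in \cite{GG}, is not treated here.

\section{Critical block size}

Let $T_n$ be the $n$-th generation, ordered from left to right, and let $v^-$ be the parent of $v$. Signals take values $\pm1$, $\sigma_0$ is uniform, and $E^+$ is expectation given $\sigma_0=1$. We set $\sgn0=0$ and
\[
N=r^k,\qquad a=rp^2 .
\]
Unless we say otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $r$.

Fix $k\ge1$ and $M\ge2$. In the \emph{$(k,M)$ self-correction} each generation $T_{nk}$, $n\ge1$, is cut from the left into blocks of $M$ consecutive vertices. The fewer than $M$ vertices that remain are left alone. The signals received by a block are replaced by their majority, with a fair coin for ties, and transmission continues from the new values. The case $M=r^k$ is the within-descent correction of \cite{GG}.

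Let $S_n$ be the sum of the signals in $T_n$. There is \emph{majority reconstruction} if $\liminf_nE^+\sgn S_n>0$, and $p_c(k,M)$ is the infimum of the $p$ for which this holds.

Let $\mathcal N$ be a standard normal variable and $G(z)=P(|\mathcal N|\le z)$. Define $z_k$ by $G(z_k)=r^{-k/2}$; then $z_k<2$ and $z_k^2\sim\frac\pi2r^{-k}$. With $\ell=\min(k,\lceil\log_rM\rceil)$, put
\[
V_\ell=(1-p^2)\sum_{i=0}^{\ell-1}a^i,\qquad
\Lambda=\sum_{i=0}^{\ell-1}(rp)^{2i},\qquad
z=p^k\sqrt{\frac{M}{V_\ell}},\qquad
\delta=\frac{\Lambda}{MV_\ell}.
\]
For $a<1$ we also write $V(p)=(1-p^2)/(1-rp^2)$.

\head{Theorem 2.1} \emph{There are $C_0,M_0$, depending only on $r$, such that for all $k\ge1$, $M\ge M_0$ and $0<p\le r^{-1/2}$, majority reconstruction holds if $z\ge(1+C_0\delta)z_k$ and fails if $z\le(1-C_0\delta)z_k$. Moreover $\delta\le4/\log_rM$.}

\head{Corollary 2.2}
\begin{description}
\item[i)] \emph{Fix $0<p<r^{-1/2}$ and $\zeta>0$, and let $M_k=\frac\pi2V(p)a^{-k}$. For large $k$, majority reconstruction holds for all $M\ge(1+\zeta)M_k$ and fails for all $2\le M\le(1-\zeta)M_k$.}
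\item[ii)] \emph{For fixed $k$, $p_c(k,M)\sim(z_k^2/M)^{1/(2k)}$ as $M\to\infty$.}
\item[iii)] \emph{If $k\to\infty$ and $k^{-1}\log_rM\to\gamma\in(0,\infty)$, then $p_c(k,M)\to r^{-(1+\gamma)/2}$.}
\end{description}

Part ii) is a sharp form of Theorem 2.1 of \cite{GG}, which concerns $k=1$.

The descendants of a block, $k$ generations down, form exactly $N$ blocks, which we call its children. Let $\xi$ be the sum of their corrected values when the parent block has value $1$, and let $\lambda=E\xi$. For general $M$ the children are neither independent nor identically distributed, so we first prove the form of the Kesten--Stigum dichotomy \cite{KS} that we need. We use the martingale central limit theorem \cite[Chapter 3]{HH} in this form: if in each row of an array of martingale differences the conditional variances sum to $1$, and the differences are bounded by constants tending to $0$, then the row sums converge in law to $\mathcal N$.

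\head{Lemma 2.3} \emph{For $0<p<1$ we have $\lambda\ge0$, and majority reconstruction holds if and only if $\lambda^2>N$. The same is true if each block is given the value $\sgn\psi$, with a fair coin for ties, where $\psi$ is an odd nondecreasing function of its signals and $\psi(1,\dots,1)>0$.}

\head{Proof.} In this proof constants may also depend on $k,M,p,\psi$. Let each edge be open with probability $p$. An open edge copies the signal, and a closed edge delivers a fresh uniform sign. Using the same edges, signs and coins for both values of the root gives two processes with $\sigma^+\ge\sigma^-$ everywhere. The same coupling below a block, with symmetry, gives $\lambda\ge0$.

Let $\beta_n=\lfloor N^n/M\rfloor$ be the number of blocks in $T_{nk}$ and $Y_n$ the sum of their values $\sigma_B$, so that $|S_{nk}-MY_n|<M$. The children of $B$ have sum $\sigma_B\xi_B$. By symmetry $\xi_B$ is a copy of $\xi$, independent of the generations up to that of $B$ and of the transmission from the other vertices of that generation. Fewer than $N$ blocks of $T_{(n+1)k}$ descend from the remainder of $T_{nk}$; call their sum $e_n$. For $n\ge j$,
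\begin{equation}\label{dec}
Y_n=\lambda^{n-j}Y_j+\sum_{i=j}^{n-1}\lambda^{n-1-i}e_i
+\sum_{i=j}^{n-1}\lambda^{n-1-i}\sum_{B\subseteq T_{ik}}\sigma_B(\xi_B-\lambda).
\end{equation}
The last term is a sum of martingale differences with nonrandom conditional variances. Their total is $\Var\xi\cdot\sum_{i=j}^{n-1}\beta_i\lambda^{2(n-1-i)}$, and $\Var\xi>0$ because $\xi$ can equal both $N$ and $-N$.

Suppose $\lambda^2\le N$ and take $j=0$, so that $Y_j=0$. The middle term of (\ref{dec}) and each martingale difference are $O(\sum_{i<n}\lambda^i)$. If $\lambda^2<N$ this is $o(N^{n/2})$, and the variance is at least $cN^n$ for large $n$. If $\lambda^2=N$ it is $O(N^{n/2})$, and the variance is at least $cnN^n$. In both cases, given $\sigma_0=1$, the normalized $S_{nk}$ converges in law to $\mathcal N$. Hence $E^+\sgn S_{nk}\to0$.

Suppose $\lambda^2>N$. Condition on $\sigma_0=1$ and on the event $O_j$ that all edges up to $T_{jk}$ are open. Then $Y_j=\beta_j$, and (\ref{dec}) gives $\|\lambda^{j-n}Y_n-\beta_j\|_2\le CN^{j/2}$ for all $n\ge j$. For $0\le i<k$, conditioning on $T_{nk}$ gives $\|S_{nk+i}-(rp)^iS_{nk}\|_2\le CN^{n/2}$. Therefore
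\[
\left\|\frac{\lambda^{j-n}S_{nk+i}}{M(rp)^i}-\beta_j\right\|_2\le CN^{j/2}.
\]
By Chebyshev's inequality we can fix $j$ so that $E^+(\sgn S_n\mid O_j)\ge1/2$ for all $n\ge jk$. Since $S_n^+\ge S_n^-$, symmetry gives
\[
E^+\sgn S_n=\tfrac12E(\sgn S_n^+-\sgn S_n^-)\ge P(O_j)E^+(\sgn S_n\mid O_j)\ge\tfrac12P(O_j)
\]
for these $n$. \done

\bigskip
For the rest of the section $0<p\le r^{-1/2}$, so that $a\le1$ and $1-p^2\ge1/2$. Let $B$ be a child of a block of value $1$. Let $S_B$ be the sum of the signals received by $B$ and $\theta_B=E\sgn S_B$. Then $\lambda$ is the sum of the $N$ numbers $\theta_B$.

Merge the parent block into one vertex $o$, and let $\mathcal F$ be the set of vertices other than $o$ on the paths from $o$ to $B$. Heights $h(v)$ are counted from $B$, so $h(o)=k$. Let $n_v$ be the number of vertices of $B$ at or below $v$, and put $m_v=n_vp^{h(v)}$ and $\mu=m_o=Mp^k$. By telescoping,
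\begin{equation}\label{tel}
S_B=\mu+\sum_{v\in\mathcal F}m_v(\sigma_v-p\sigma_{v^-}),\qquad
s^2:=\Var S_B=(1-p^2)\sum_{v\in\mathcal F}m_v^2 .
\end{equation}

Write $\cos x+ip\sin x=g(x)e^{if(x)}$, with $g>0$, $f$ continuous and $f(0)=0$. Then $g(x)^2=1-(1-p^2)\sin^2x$ and $f'=p/g^2$. For $0<x\le1$ it follows that
\begin{gather}
px\le f(x)\le p\tan x\le pxe^{x^2},\qquad
\log\frac{f(x)}{px}=\frac{1-p^2}{3}x^2+O(x^4),\label{f}\\
cx^2\le-\log g(x)=\frac{1-p^2}{2}x^2+O(x^4).\label{g}
\end{gather}
For $0<t\le\pi/2$ let $\alpha_v=t$ if $v\in B$. Otherwise let $\alpha_v=\sum_wf(\alpha_w)$, summed over the children of $v$ in $\mathcal F$. Let $K(t)=1/\sin t$ for odd $M$ and $K(t)=\cot t$ for even $M$. Finally put
\[
I(t)=K(t)\sin\alpha_o\prod_{v\in\mathcal F}g(\alpha_v),\qquad
L_j=\sum_{i=0}^{j-1}\min(r^i,M)^2p^{2i}.
\]

\head{Lemma 2.4}
\begin{description}
\item[i)] $\theta_B=\frac2\pi\int_0^{\pi/2}I(t)\,dt$.
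\item[ii)] \emph{With $\Gamma$ ranging over the paths from $o$ to $B$,}
\[
|I(t)|\le\mu\max_\Gamma\prod_{v\in\mathcal F\setminus\Gamma}g(\alpha_v)\le\mu e^{-cMt^2}.
\]
\item[iii)] \emph{If $j\le k$ and $t^2L_j\le1/8$, then $m_vt\le\alpha_v\le m_vt\exp(4t^2L_{h(v)})$ for $h(v)\le j$, and $\alpha_v\le2m_vt\le1$ for $h(v)<j$.}
\end{description}

\head{Proof.} i) Let $\phi_v(t)$ be the characteristic function of the part of $S_B$ below $v$, given $\sigma_v=1$. Reversing $\sigma_v$ conjugates it, so $\phi_v=\prod_w(\operatorname{Re}\phi_w+ip\operatorname{Im}\phi_w)$. By induction $\phi_o=e^{i\alpha_o}\prod_{\mathcal F}g(\alpha_v)$. For integers $n$ with the parity of $M$ we have $\sgn n=\frac2\pi\int_0^{\pi/2}K(t)\sin(nt)\,dt$. For odd $n$ this is the integral of the Dirichlet kernel, and the even case is the average of the cases $n\pm1$. Put $n=S_B$ and take expectations.

ii) We have $|\sin\alpha_v|\le\sum_w|\sin f(\alpha_w)|=\sum_wp|\sin\alpha_w|/g(\alpha_w)$. Iterating,
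\[
|\sin\alpha_o|\le p^k\sin t\sum_\Gamma\prod_{v\in\mathcal F\cap\Gamma}g(\alpha_v)^{-1}.
\]
There are $M$ paths and $K(t)\sin t\le1$, which gives the first bound. For the second, keep only the factor $g(t)^{M-1}$ coming from $B\setminus\Gamma$.

iii) We use induction on the height, the case of height $0$ being clear. If the first claim holds at a vertex $w$ of height $i<j$, then $\alpha_w\le e^{1/2}m_wt\le2m_wt$, and $(2m_wt)^2\le4t^2(L_{i+1}-L_i)\le1/2$. By (\ref{f}), $pm_wt\le f(\alpha_w)\le pm_wt\exp(4t^2L_{i+1})$. Now sum over the children $w$ of $v$, using $m_v=p\sum_wm_w$. \done

\head{Lemma 2.5} \emph{We have $\delta\le4/\log_rM$. If $M$ exceeds a constant depending only on $r$, then $s^2=MV_\ell(1+O(\delta))$ and}
\[
|\theta_B-G(z)|\le C\delta z .
\]

\head{Proof.} The sequence $r^i$ increases and $a^i$ does not. Chebyshev's sum inequality gives
\[
\Lambda=\sum_{i<\ell}r^ia^i\le\frac1\ell\sum_{i<\ell}r^i\sum_{i<\ell}a^i\le\frac{4r^{\ell-1}}{\ell}V_\ell .
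\]
As $r^{\ell-1}/\ell$ is nondecreasing in $\ell$, it is at most $M/\log_rM$. This bounds $\delta$.

Note that $L_\ell=\Lambda\ge1$. If $\ell<k$ then $M\le r^\ell$, so $L_k-\Lambda\le2(rp)^{2\ell}\le2r\Lambda$. At a height $i<\ell$ the $n_v$ sum to $M$, and all but at most two of them equal $r^i$. Hence
\begin{equation}\label{count}
0\le Mr^i-\sum_{h(v)=i}n_v^2=\sum_{h(v)=i}n_v(r^i-n_v)\le\tfrac12r^{2i}.
\end{equation}
At the heights $\ell\le i<k$ we have $\sum n_v^2\le M^2$, so these contribute at most $L_k-\Lambda$ to $\sum m_v^2$. Thus $s^2=MV_\ell+O(\Lambda)$. We take $M\ge9$ so large that $s^2/(MV_\ell)\in[1/2,2]$.

We compare $I$ with $I_0(t)=t^{-1}\sin(\mu t)e^{-s^2t^2/2}$, for which $\frac2\pi\int_0^\infty I_0=G(\mu/s)$. Let $j=\lceil\ell/2\rceil$, $t_0=(8L_k)^{-1/2}$ and $t_1=(8L_j)^{-1/2}$, so that $t_0\le t_1<1$.

For $t\le t_0$, Lemma 2.4 iii), (\ref{tel}) and (\ref{g}) give
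\[
\alpha_o=\mu t(1+O(\Lambda t^2)),\qquad
cs^2t^2\le-\sum_{\mathcal F}\log g(\alpha_v)=\tfrac12s^2t^2(1+O(\Lambda t^2)).
\]
Since $K(t)=t^{-1}+O(t)$, it follows that
\begin{equation}\label{diff}
|I(t)-I_0(t)|\le C\mu\Lambda t^2(1+s^2t^2)e^{-cs^2t^2}.
\end{equation}

Next let $t_0\le t\le t_1$. For $i<j$ we have $r^i\le\sqrt M$. By (\ref{count}), every path $\Gamma$ satisfies
\[
\sum_{v\notin\Gamma,\ h(v)<j}m_v^2\ge\sum_{i<j}a^i\left(M-\tfrac32r^i\right)
\ge\frac M2\sum_{i<j}a^i\ge\frac M4\sum_{i<\ell}a^i\ge cs^2 .
\]
Lemma 2.4 ii), iii) and (\ref{g}) then give $|I(t)|\le\mu e^{-cs^2t^2}$. As $\Lambda t^2\ge c$ for $t\ge t_0$, (\ref{diff}) holds in this range too. For the same reason its right side bounds $|I_0(t)|$ for all $t\ge t_1$.

Finally $L_j\le2\sqrt M$, so Lemma 2.4 ii) gives $|I(t)|\le\mu e^{-c\sqrt M}$ on $[t_1,\pi/2]$. This is $O(\mu\Lambda/s^3)$, because $s^2\le2M^2$.

Integrating, $\theta_B=G(\mu/s)+O(\mu\Lambda/s^3)$. The claim follows since $\mu/s=z(1+O(\delta))$ and $G$ is Lipschitz. \done

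\head{Proof of Theorem 2.1} By Lemma 2.3 there is majority reconstruction if all $\theta_B$ exceed $r^{-k/2}=G(z_k)$, and there is none if no $\theta_B$ does. If $z\ge4$, Chebyshev's inequality gives $\theta_B\ge1-2s^2/\mu^2\ge3/4>r^{-k/2}$. On $[0,4]$ we have $G'\ge c$. Choose $C_0$ large, and then $M_0$ so large that $C_0\delta\le1$ and Lemma 2.5 applies. If $(1+C_0\delta)z_k\le z\le4$, then $z-z_k\ge C_0\delta z/2$ and
\[
\theta_B-G(z_k)\ge(cC_0/2-C)\delta z>0 .
\]
If $z\le(1-C_0\delta)z_k$, then $\theta_B-G(z_k)\le(C-cC_0)\delta z_k<0$. \done

\head{Proof of Corollary 2.2} i) Lemma 2.4 gives $\theta_B\le Mp^k$, so $\lambda^2\le N$ when $M\le a^{-k/2}$. Uniformly over larger $M$ we have $\delta\to0$ and $V_\ell\to V(p)$, and so $z^2/z_k^2\sim M/M_k$.

ii) Since $1/2\le V_\ell\le k$, Theorem 2.1 shows that $p_c(k,M)$ is of order $M^{-1/(2k)}$. For $p$ of this order $V_\ell\to1$.

iii) Uniformly in $p\le r^{-1/2}$, $z/z_k=(pr^{(1+\gamma)/2})^ke^{o(k)}$. \done

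\section{Within-descent self-correction: sharp asymptotics of critical points}

We now take $M=r^k$ and write $p_c(k)=p_c(k,r^k)$. Put
\[
A=\frac\pi2V(1/r)=\frac{\pi(r+1)}{2r},\qquad
\kappa=\frac{(r-1)(A-1)}{3r^2\log A}.
\]

\head{Theorem 3.1} \emph{Fix $r\ge2$. For large $k$ the equation $(rq)^{2k}=\frac\pi2V(q)$ has a smallest positive root $q_k$, and}
\[
p_c(k)=q_k-\kappa r^{-k}+O(r^{-k}/k).
\]
\emph{Moreover, majority reconstruction holds for every $p$ with $p_c(k)+Cr^{-k}/k\le p\le r^{-1/2}$.}

\head{Corollary 3.2} \emph{There is a function analytic near $0$ whose value at $1/k$ differs from $p_c(k)$ by $O(r^{-k})$. The first terms of the expansion are given by}
\[
p_c(k)=\frac1r\exp\left(\frac{\log A}{2k}+\frac{r\log A}{2(r^2-1)k^2}+O(k^{-3})\right).
\]

Each block is now the descent of a single vertex. So all $\theta_B$ have the same value $\theta_k$, and by Lemma 2.3 there is majority reconstruction if and only if $N\theta_k^2>1$. Let
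\[
F_k(p)=\frac{2(rp)^{2k}}{\pi V(p)},\qquad
W_k=\{0<p\le r^{-3/4}:\tfrac12\le F_k(p)\le2\}.
\]

\head{Lemma 3.3} \emph{For large $k$, uniformly in $p\in W_k$,}
\[
\log(N\theta_k^2)=\log F_k(p)+\tfrac23(1-a)\Lambda r^{-k}+O(r^{-k}).
\]

\head{Proof.} On $W_k$ the numbers $(rp)^j$, $0\le j\le k$, lie between two positive constants. Hence $\mu=(rp)^k$ is of order $1$, $L_j=O(j)$, $\Lambda=O(k)$ and $a^k=O(r^{-k})$. By (\ref{tel}), $s^2=NV(p)(1-a^k)$.

Let $\tau=kr^{-k/2}$. By Lemma 2.4 ii) the range $t\ge\tau$ contributes $O(e^{-ck^2})$ to $\theta_k$. Let $t\le\tau$, and let $\alpha_j$ be the common value of $\alpha_v$ at height $j$. Lemma 2.4 iii) gives $\alpha_j=(rp)^jt(1+O(jt^2))$. Since $\alpha_{j+1}=rf(\alpha_j)$, (\ref{f}) and (\ref{g}) yield
\begin{gather*}
\log\frac{\alpha_k}{\mu t}=\sum_{j<k}\log\frac{f(\alpha_j)}{p\alpha_j}
=\frac{1-p^2}{3}\Lambda t^2+O(k^2t^4),\\
\sum_{j<k}r^{k-j}\log g(\alpha_j)=-\frac{s^2t^2}{2}+O\Big(t^4\sum_{j<k}(j+1)r^{k-j}\Big)
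=-\frac{s^2t^2}{2}+O(Nt^4).
\end{gather*}
Both $k^2\tau^2$ and $N\tau^4$ tend to $0$, so
\[
I(t)=\mu e^{-s^2t^2/2}\left(1+\frac{1-p^2}{3}\Lambda t^2+O(t^2+Nt^4)\right).
\]
The integral of the right side over $t\ge\tau$ is again $O(e^{-ck^2})$. Therefore
\[
\theta_k=\sqrt{\frac2\pi}\,\frac\mu s\left(1+\frac{(1-p^2)\Lambda}{3s^2}+O(r^{-k})\right).
\]
Substitute the value of $s^2$, use $(1-p^2)/V(p)=1-a$, and take logarithms. \done

\head{Proof of Theorem 3.1} On $(0,r^{-3/4}]$ we have $(\log F_k)'=2k/p+O(1)$, which is positive for large $k$. Also $F_k(0+)=0$ and $F_k(r^{-3/4})\to\infty$. So $q_k$ exists, and $W_k$ is an interval containing it. On $W_k$ we have $p=1/r+O(1/k)$ and $(\log F_k)'=2kr+O(1)$.

Theorem 2.1 settles the $p\le r^{-1/2}$ outside $W_k$. Indeed $\delta\le4/k$, and $z^2/z_k^2=F_k(p)(1+o(1))$ uniformly on $(0,r^{-3/4}]$, while $z^2/z_k^2\ge cr^{k/2}/k$ on $[r^{-3/4},r^{-1/2}]$. Thus reconstruction fails to the left of $W_k$ and holds to its right.

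On $W_k$, Lemma 3.3 reads
\begin{equation}\label{win}
\log(N\theta_k^2)=(2kr+O(1))(p-q_k)+\tfrac23(1-a)\Lambda r^{-k}+O(r^{-k}).
\end{equation}
Since $\Lambda=O(k)$, this has the sign of $p-q_k$ unless $|p-q_k|\le Cr^{-k}$. In this last range $(rp)^{2k}=A+O(1/k)$, so
\[
1-a=\frac{r-1}{r}+O(1/k),\qquad
\Lambda=\frac{(rp)^{2k}-1}{(rp)^2-1}=\frac{A-1}{\log A}\,k+O(1).
\]
Then (\ref{win}) becomes $\log(N\theta_k^2)=2kr(p-q_k+\kappa r^{-k})+O(r^{-k})$, which proves both claims. \done

\head{Proof of Corollary 3.2} The number $y=\log(rq_k)$ tends to $0$ and solves $2y=k^{-1}\log(\frac\pi2V(e^y/r))$. By the implicit function theorem it is an analytic function of $1/k$ near $0$. The first terms follow from $\log(\frac\pi2V(e^y/r))=\log A+\frac{2r}{r^2-1}y+O(y^2)$. \done

\bigskip
As observed in \cite{GG}, for $M=r^k$ the block values form an ordinary transmission on the $N$-ary tree. By \cite{BRZ,EKPS}, $p_c(k)$ is therefore unchanged if the last generation is read by the best estimator instead of by majority. To lower it one must change the correction.

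\section{Optimal within-descent self-correction}

A \emph{rule of level $k$} assigns a Markov kernel on $\{-1,1\}^N$ to every vertex $u$ in the generations $0,k,2k,\dots$. The kernel is applied, with independent randomness, to the signals received by the $N$ descendants of $u$ lying $k$ generations down. It may depend on $u$ and on $p$. The rule is \emph{symmetric} if each kernel commutes with the reversal of all signs. It \emph{allows reconstruction} if the total variation distance between the laws of the signals in $T_n$, given $\sigma_0=1$ and given $\sigma_0=-1$, does not tend to $0$. This distance is nonincreasing in $n$. Let $p_c^{\rm opt}(k)$ be the infimum of the $p$ for which some rule of level $k$ allows reconstruction.

For the uncorrected transmission put
\[
X_k=E(\sigma_0\mid\sigma_v,\ v\in T_k),\qquad x_k=EX_k^2,\qquad
\vartheta_k=E|X_k|,\qquad R_k(p)=\frac{a^k}{x_k}.
\]
Any bit $b$ computed from $T_k$, possibly with randomization, satisfies
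\begin{equation}\label{best}
|E\sigma_0b|=|EX_kb|\le\vartheta_k .
\end{equation}
In particular $x_k\ge\vartheta_k^2\ge p^{2k}$. The \emph{maximum likelihood rule} sets all the signals of a descent equal to the sign of $X_k$ computed from them, with a fair coin for ties. Let $p_c^{\rm ML}(k)$ be the infimum of the $p$ for which it gives majority reconstruction.

\head{Theorem 4.1} \emph{Fix $r\ge2$.}
\begin{description}
\item[i)] \emph{There is $k_0$ such that, for $k\ge k_0$ and all $0<p<1$, the following are equivalent: some symmetric rule of level $k$ allows reconstruction; the maximum likelihood rule gives majority reconstruction; $N\vartheta_k^2>1$.}
\item[ii)] \emph{The limit $A^*=\frac\pi2\lim_kR_k(1/r)$ exists, $\pi/2<A^*<A$, and}
\[
\lim_{k\to\infty}\big(rp_c^{\rm opt}(k)\big)^{2k}=\lim_{k\to\infty}\big(rp_c^{\rm ML}(k)\big)^{2k}=A^*.
\]
\end{description}

Together with Corollary 3.2 this gives the loss due to correcting by majority.

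\head{Corollary 4.2} $\displaystyle\lim_{k\to\infty}k\big(p_c(k)-p_c^{\rm opt}(k)\big)=\frac1{2r}\log\frac{A}{A^*}>0$.

\bigskip
Consider a channel with input $b=\pm1$ and finitely valued output $Y$. Its \emph{contraction coefficient} is the least $\eta$ such that $\Var E(b\mid Y)\le\eta\Var b$ for every law of $b$. Processing the output cannot increase it. The channel is symmetric if some involution of the outputs exchanges the two conditional laws of $Y$. The next lemma is the variance form of the known comparison with erasure channels \cite{PW,RP,GRP}; we include its short proof.

\head{Lemma 4.3}
\begin{description}
\item[i)] \emph{A symmetric channel has coefficient $EX^2$, where $X=E(b\mid Y)$ and $b$ is uniform.}
\item[ii)] \emph{Let $U,b_1,\dots,b_n$ be bits with any joint law. Given these, let $Y_1,\dots,Y_n$ be independent, $Y_i$ being the output of a channel with input $b_i$ and coefficient at most $y\le1$. For $J\subseteq\{1,\dots,n\}$ let $Q(J)=\Var E(U\mid b_i,\ i\in J)$. Then}
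\[
\Var E(U\mid Y_1,\dots,Y_n)\le\sum_Jy^{|J|}(1-y)^{n-|J|}Q(J).
\]
\end{description}

\head{Proof.} i) Let the input have mean $m\in(-1,1)$. The law of $Y$ then has density $1+mX$ with respect to its law under uniform input, and the posterior mean is $m+(1-m^2)X/(1+mX)$. As $X$ is symmetric under uniform input, the variance of the posterior mean is
\[
(1-m^2)^2E\frac{X^2}{1+mX}=(1-m^2)^2E\frac{X^2}{1-m^2X^2}\le(1-m^2)EX^2,
\]
with equality at $m=0$.

ii) Let $\mathcal G$ be generated by some of the $b_j$ and $Y_j$ with $j\ne i$. Write $E(U\mid\mathcal G,b_i)=U_0+U_1b_i$, with $U_0,U_1$ measurable with respect to $\mathcal G$. Then $E(U\mid\mathcal G,Y_i)=U_0+U_1E(b_i\mid\mathcal G,Y_i)$. Applying the definition of the coefficient conditionally on $\mathcal G$, we get
\[
\Var E(U\mid\mathcal G,Y_i)\le(1-y)\Var E(U\mid\mathcal G)+y\Var E(U\mid\mathcal G,b_i).
\]
Use this for $i=1,\dots,n$ in turn. \done

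\head{Lemma 4.4} \emph{Let $N\ge3$ and take a rule of level $k$. Suppose that every channel from a signal $\sigma_u$, $u\in T_{nk}$, to a single corrected signal $k$ generations below $u$ has coefficient at most $\eta_1$. If $N\max(\eta_1,x_k/2)\le1$, the rule does not allow reconstruction.}

\head{Proof.} Let $y_n$ be the supremum, over $u$ in the generations $0,k,2k,\dots$, of the coefficient of the channel from $\sigma_u$ to all the corrected signals $nk$ generations below $u$. Thus $y_0=1$. Apply Lemma 4.3 ii) with $U=\sigma_u$, of arbitrary law, with $b_1,\dots,b_N$ the corrected signals of its descent, and with $y=y_n$. We have $Q(\emptyset)=0$, and $Q(J)\le\eta_1\Var U$ if $|J|=1$. For every $J$ we have $Q(J)\le x_k\Var U$ by Lemma 4.3 i), since the $b_i$ are obtained by processing the received signals. So $Q(J)\le N^{-1}\min(|J|,2)\Var U$, and
\[
y_{n+1}\le H(y_n),\qquad H(y)=N^{-1}E\min(\mathrm{Bin}(N,y),2).
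\]
The function $H$ is continuous, $H(0)=0$, and $H(y)<y$ on $(0,1]$ because $N\ge3$. Hence $y_n\to0$. The total variation distance at $T_{nk}$ is the mean absolute value of the posterior mean of $\sigma_0$, so it is at most $\sqrt{y_n}$. \done

\bigskip
For a symmetric rule we can take $\eta_1=\vartheta_k^2$, by Lemma 4.3 i) and (\ref{best}). So we want to know that $\vartheta_k^2\ge x_k/2$. We will see that $\vartheta_k^2/x_k$ approaches $2/\pi$, by comparing $X_k$ with linear estimators like those of \cite{EKPS}.

\head{Lemma 4.5} \emph{The sequence $R_k(1/r)$ increases to a limit $R\in(1,1+1/r)$, and $R\le R_j(1/r)+r^{-j-1}$ for all $j$. If $k\to\infty$ and $p\to1/r$, then $R_k(p)\to R$, $X_k/\sqrt{x_k}$ converges in law to $\mathcal N$, and $\vartheta_k^2/x_k\to2/\pi$.}

\head{Proof.} If $X_k^{(i)}$ is the copy of $X_k$ for the $i$-th child of the root, Bayes' formula gives
\begin{equation}\label{bp}
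X_{k+1}=\tanh\sum_{i=1}^r\operatorname{artanh}(pX_k^{(i)}).
\end{equation}
The channel from $\sigma_0$ to the part of $T_{k+1}$ below one child has coefficient $p^2x_k$. Lemma 4.3 ii), with $U=b_i=\sigma_0$, gives $x_{k+1}\le1-(1-p^2x_k)^r<ax_k$. So $R_k$ increases strictly from $R_0=1$.

Let $0\le j\le k$ and $n=k-j$. For $v\in T_n$ let $X^v$ be the copy of $X_j$ computed from the descendants of $v$ in $T_k$, and put $Z=\sum_{v\in T_n}X^v$. Given the signals up to $T_n$, the $X^v$ are independent, with mean $x_j\sigma_v$ and second moment $x_j$. Each $v$ is at distance $2i$ from $(r-1)r^{i-1}$ vertices of $T_n$, for $1\le i\le n$. Hence
\[
EX_kZ=E\sigma_0Z=x_j(rp)^n,\qquad
EZ^2=r^n\Big(x_j+x_j^2(r-1)p^2\sum_{i=0}^{n-1}a^i\Big).
\]
The correlation $\rho$ of $X_k$ and $Z$ is thus positive, and
\begin{equation}\label{corr}
\rho^2=\frac{R_k}{R_{j,k}},\qquad R_{j,k}=R_j+(r-1)p^2\sum_{i=j}^{k-1}a^i .
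\end{equation}
In particular $R_j\le R_k\le R_{j,k}$. At $p=1/r$ this gives the existence of $R>1$ and the stated bound. As each $R_j$ is continuous in $p$, it also gives $R_k(p)\to R$.

Now take $j=0$ and $k=2$, so that $Z=S_2$. Consider the configurations in which every family of $r$ siblings in $T_2$ is unanimous or tied. On these (\ref{bp}) gives $X_2=\tanh(hS_2)$ for a constant $h>0$, and $S_2$ takes at least two positive values. By strict concavity $X_2$ is not proportional to $S_2$, so $R_2<R_{0,2}$. At $p=1/r$ we get $R\le R_2+r^{-3}<R_{0,2}+r^{-3}=1+1/r$.

For the limit law fix $j$ and write
\[
Z=x_j(rp)^n\sigma_0+x_j\sum_{i=1}^n(rp)^{n-i}\sum_{v\in T_i}(\sigma_v-p\sigma_{v^-})
+\sum_{v\in T_n}(X^v-x_j\sigma_v).
\]
The summands are martingale differences with nonrandom conditional variances. They are bounded by $2\max(1,(rp)^n)=o(r^{n/2})$, while $EZ^2\ge p^{2j}r^n$. So $Z/\|Z\|_2$ converges in law to $\mathcal N$. By (\ref{corr}), for $p$ near $1/r$,
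\[
\left\|\frac{X_k}{\sqrt{x_k}}-\frac{Z}{\|Z\|_2}\right\|_2^2=2(1-\rho)\le Ca^j .
\]
Since $j$ is arbitrary, $X_k/\sqrt{x_k}$ has the same limit. Its second moment is $1$, so its first absolute moment tends to $\sqrt{2/\pi}$. \done

\bigskip
For rules that break the symmetry we need one more estimate. Let $\eta_k^*$ be the supremum of the coefficients of the channels $\sigma_0\to b$, where $b$ is a bit computed from $T_k$, possibly with randomization.

\head{Lemma 4.6} \emph{If $k\to\infty$ and $p\to1/r$, then $\limsup\eta_k^*/x_k\le2/\pi$.}

\head{Proof.} Take any sequence of nonconstant bits $b$ and of input means $m\in(-1,1)$. Under uniform input put $\nu=P(b=1)$ and $d=E(X_k;\,b=1)$. We may assume $\nu\le1/2$ and, along a subsequence, $\nu\to\nu_*$. We have $P(b=1\mid\sigma_0=\pm1)=\nu\pm d$, with $|d|\le\nu$ and $|d|\le\sqrt{x_k}\to0$. Under input mean $m$, the ratio $\Var E(\sigma_0\mid b)/\Var\sigma_0$ is the squared correlation of the two bits, namely
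\[
D=\frac{(1-m^2)d^2}{(\nu+md)(1-\nu-md)} .
\]
The variables $X_k^2/x_k$ have mean $1$ and converge in law to $\mathcal N^2$, so they are uniformly integrable.

If $\nu_*=0$, we use $\nu+md\ge(1-|m|)\nu$ and the Cauchy--Schwarz inequality:
\[
D\le\frac{2d^2}{\nu(1-2\nu)}\le\frac{2E(X_k^2;\,b=1)}{1-2\nu}=o(x_k).
\]
If $\nu_*>0$, choose $t\ge0$ with $P(\mathcal N>t)=\nu_*$. Since $X_k$ is symmetric,
\[
\frac{|d|}{\sqrt{x_k}}\le E\Big(\frac{X_k}{\sqrt{x_k}}-t\Big)^++t\nu\longrightarrow\frac{e^{-t^2/2}}{\sqrt{2\pi}} .
\]
The square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$. Comparing their Gaussian measures gives $G(t)^2\le1-e^{-t^2}$, that is, $4\nu_*(1-\nu_*)\ge e^{-t^2}$. The denominator of $D$ tends to $\nu_*(1-\nu_*)$, so $\limsup D/x_k\le2/\pi$. \done

\head{Proof of Theorem 4.1} By (\ref{bp}), $X_k$ is an odd increasing function of the signals. Lemma 2.3 applies with $\psi=X_k$ and $\lambda=N\vartheta_k$. So the maximum likelihood rule, which is symmetric, gives majority reconstruction if and only if $N\vartheta_k^2>1$. For i) it remains to show that no symmetric rule allows reconstruction when $N\vartheta_k^2\le1$. Let $k$ be large. We consider three ranges of $p$.

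If $rp\le1$, then $Nx_k\le(rp)^{2k}\le1$. Lemma 4.4 with $\eta_1=x_k$ shows that no rule allows reconstruction.

If $(rp)^{2k}>2A$, then $N\vartheta_k^2>1$. For $p>r^{-1/2}$ this follows from $\vartheta_k\ge p^k$. For $p\le r^{-1/2}$ it follows from $\vartheta_k\ge\theta_k$ and Theorem 3.1, as $(rq_k)^{2k}\to A$.

In the range $1\le(rp)^{2k}\le2A$, $p$ tends to $1/r$ uniformly, so the limits in Lemmas 4.5 and 4.6 are uniform. Since $2/\pi>1/2$, we have $x_k/2\le\vartheta_k^2$ throughout this range for large $k$. Lemma 4.4 with $\eta_1=\vartheta_k^2$ completes the proof of i).

The existence of $A^*=\pi R/2$ and its bounds are contained in Lemma 4.5. In the last range $Nx_k=(rp)^{2k}/R_k(p)$, so that, uniformly,
\[
N\vartheta_k^2=\frac{(rp)^{2k}}{A^*}+o(1),\qquad
N\max(\eta_k^*,x_k/2)\le\frac{(rp)^{2k}}{A^*}+o(1).
\]
Fix $\zeta>0$ and let $k$ be large. If $(rp)^{2k}\ge A^*+\zeta$, the maximum likelihood rule gives majority reconstruction. If $(rp)^{2k}\le A^*-\zeta$, no rule allows reconstruction, by Lemma 4.4. This proves ii). \done

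\end{document}
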